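# Initial Semantics for higher-order typed syntax via free algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Zsidó, formalized by Ahrens and Zsidó, characterizes the syntax of a simply-typed binding signature as the initial representation of that signature in a monad on typed sets. We give a short, self-contained proof under the original hypotheses. The sets of types and of constructors are arbitrary, each constructor has finitely many arguments and binds finitely many variables, and no condition is put on the monads.

The proof treats free variables as constants. The terms with constants in $V$ form the free algebra on $V$, in a category of algebras that have renaming but no substitution. Substitution, both in the syntax and in any other representation, is a morphism of such algebras. The monad laws, the compatibility of the constructors with substitution, and initiality then follow by comparing morphisms on generators, with no further induction.

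## 1 Introduction

The terms of a language with variable binding carry two structures, the constructors and substitution. A *representation* of a signature abstracts both: it is a monad with one operation for each constructor, and these operations commute with substitution. The main theorem of Ahrens and Zsidó [AZ11] says that, for a simply-typed binding signature, the terms form the initial representation.

The work in proving this lies in the equations satisfied by substitution. For syntax without binding, these equations follow at once from the universal property of a free algebra. We show that the same argument applies to syntax with binding.

### 1.1 Substitution, Algebraically

Consider first a signature without binding. The terms with variables in $V$ form the free algebra on $V$. A map $f$ from $V$ to terms therefore extends to a unique homomorphism $\sigma(f)$, which is substitution along $f$. The law
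$$\sigma(g)\circ\sigma(f)=\sigma(\sigma(g)\circ f)$$
holds because both sides are homomorphisms and they agree on $V$.

**Adding binders.** Let $\mathrm{LC}(V)$ be the set of lambda terms with free variables in $V$, and let $f:V\to\mathrm{LC}(W)$. To substitute in an abstraction we need a second map, $\mathrm{LC}(V+1)\to\mathrm{LC}(W+1)$, which leaves the bound variable alone. Under two abstractions we need a third map, and so on. We therefore consider the whole family
$$\mathrm{LC}(V+X)\longrightarrow\mathrm{LC}(W+X),$$
with $X$ varying. This family commutes with abstraction and application, fixes the variables in $X$, and is natural in $X$. In other words, it is a homomorphism.

**Variables as constants.** In the functor $X\mapsto\mathrm{LC}(V+X)$, the elements of $V$ are never renamed and never bound. They behave as constants, and a homomorphism out of this functor amounts to a choice of one closed term for each of them. So the functor is a free algebra on $V$, and the first-order argument is available again.

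### 1.2 Overview of the paper

We prove the theorem of [AZ11] as stated there, together with the description of the initial object as the inductive family of terms (Theorem 3.4). The proof rests on two lemmas:

- in any representation, substitution is a morphism of algebras (Lemma 4.3);
- the terms with constants in $V$ form the free algebra on $V$ (Lemma 5.1).

The first is a direct calculation. Induction occurs only in the construction of the terms and in the proof of the second. No result from the literature is needed.

### 1.3 Related Work

The theorem is due to Zsidó [Zsi10]. It extends the untyped theorem of Hirschowitz and Maggesi [HM10], who introduced modules over monads into the subject. For the monad of lambda terms, see Altenkirch and Reus [AR99].

**Proofs by induction on terms.** In [AZ11], renaming, substitution and the initial morphism are three recursive functions. Their laws and mutual compatibilities are established by a series of inductions and auxiliary lemmas on shifting. Later work reduces the repetition in such arguments. Allais et al. [AAC+21] derive the four fusion lemmas for renaming and substitution from a generic one, and Altenkirch, Burke and Wadler [ABW25] treat the two operations simultaneously. Hirschowitz et al. [HHLM24] simplify the notion of model by using De Bruijn indices, and so prove initiality in a different category.

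**Proofs by strengths.** Fiore, Plotkin and Turi [FPT99] and Matthes and Uustalu [MU04] derive the laws of substitution from uniqueness properties, as we do. Lamiaux, Lafont, Salou and Ahrens [LLSA25] give a unified account of these methods, which includes the simply-typed case. It uses three ingredients:

- a monoidal structure, here the composition of endofunctors;
- a strength of the signature with respect to pointed objects $Z$, with its coherence laws;
- a strengthened recursion principle, in the style of Bird and Paterson [BP99], for maps out of $L\circ Z$, where $L$ is the syntax.

These methods cover more general signatures than ours. For binding signatures, our proof shows that the case $Z=V+(-)$ is enough. In this case the strength is a mere rebracketing of sums, $L\circ Z$ is itself an algebra, and the recursion principle is ordinary freeness. The maps it produces are homomorphisms and can simply be composed. The monoidal structure, the strength and the general recursion principle thus drop out, as do the fusion lemmas of the inductive proofs.

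**Origin of the ideas.** The closest earlier work is the treatment of single-variable substitution in [FPT99] and by Fiore and Ranchod [FR25, around Lemma 20]. It contains the fact that the presheaf of terms with one extra variable is free on the variables and one extra generator. This is our Lemma 5.1 for untyped syntax, finite contexts and a singleton $V$. There it belongs to the theory of substitution algebras, which axiomatize substitution for one variable.

That substitution becomes homomorphic when free and bound variables are kept apart is also the idea behind the locally nameless representation; see Pitts [Pit26] for a well-scoped version. Our constants may equally be seen as metavariables without arguments in the sense of Hamana [Ham04]. The passage from free objects to a monad is classical [Mac98, Ch. VI].

Our contribution is to use freeness for all $V$ at once and to place the substitution of every representation in the same category of algebras, so that the whole theorem follows. We know of no earlier proof along these lines.

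### Synopsis

Sections 2 and 3 recall the definitions and state the theorem. Section 4 introduces algebras and relates them to representations. Section 5 constructs the initial representation.

## 2 Typed Sets, Monads & Modules

### 2.1 Typed sets

Fix a set $T$ of types. A *typed set* is a family of sets $V=(V_t)_{t\in T}$, and a map of typed sets is a family of functions. They form the category $[T,\mathrm{Set}]$. Sums, unions and inclusions are taken type by type, and we omit the type index when applying a map to an element.

We write $0$ for the empty typed set and $!_X:0\to X$ for the unique map. The injections of a sum are $\mathrm{inl}$ and $\mathrm{inr}$, and $[f,g]$ is the map out of a sum with components $f$ and $g$. We abbreviate $\mathrm{id}_V+u$ to $V+u$, and similarly on the other side.

**Convention 2.1.** We drop brackets and empty summands from sums. For a functor $A$, an identification such as $A(V+0)=A(V)$ or $A((V+X)+Y)=A(V+(X+Y))$ stands for the image under $A$ of the canonical bijection, the one that commutes with the injections. Sums and composites of canonical bijections are canonical, so the way they are inserted is immaterial. Natural transformations commute with them.

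### 2.2 Monads and modules

**Definition 2.2.** A *monad* $R$ on $[T,\mathrm{Set}]$ consists of typed sets $R(V)$, maps $\eta_V:V\to R(V)$, and a map $\sigma(f):R(V)\to R(W)$ for each $f:V\to R(W)$, such that
$$\sigma(f)\circ\eta_V=f,\qquad \sigma(\eta_V)=\mathrm{id},\qquad \sigma(g)\circ\sigma(f)=\sigma(\sigma(g)\circ f).\tag{1}$$
A *morphism of monads* $\tau:R\to Q$ is a family of maps $\tau_V:R(V)\to Q(V)$ such that
$$\tau_V\circ\eta^R_V=\eta^Q_V,\qquad \tau_W\circ\sigma^R(f)=\sigma^Q(\tau_W\circ f)\circ\tau_V.\tag{2}$$

For $u:V\to W$ put $R(u):=\sigma(\eta_W\circ u)$. By (1) and (2), this makes $R$ a functor, and it makes $\eta$ and every morphism of monads natural. From (1) we also get, whenever the composites are defined,
$$R(u)\circ\sigma(f)=\sigma(R(u)\circ f),\qquad \sigma(f)\circ R(u)=\sigma(f\circ u).\tag{3}$$

**Definition 2.3.** A (set-valued) *module* $M$ over $R$ consists of sets $M(V)$ and a function $\varsigma(f):M(V)\to M(W)$ for each $f:V\to R(W)$, such that $\varsigma(\eta_V)=\mathrm{id}$ and $\varsigma(g)\circ\varsigma(f)=\varsigma(\sigma(g)\circ f)$. A *morphism of modules* is a family of functions that commutes with all the $\varsigma(f)$.

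Products of modules are formed componentwise.

### 2.3 Derivation & Fibres

Let $A$ be an endofunctor of $[T,\mathrm{Set}]$ with a natural transformation $\eta:\mathrm{Id}\to A$. The *shift* of a map $f:V\to A(W)$ by a typed set $X$ is
$$f\oplus X:=[\,A(\mathrm{inl})\circ f,\ \eta_{W+X}\circ\mathrm{inr}\,]\ :\ V+X\to A(W+X).$$
Evaluating on each summand gives, for $v:V\to W$ and $u:X\to Y$,
$$f\oplus 0=f,\qquad (f\oplus X)\oplus Y=f\oplus(X+Y),\qquad (\eta_W\circ v)\oplus X=\eta_{W+X}\circ(v+X),\tag{4}$$
$$A(W+u)\circ(f\oplus X)=(f\oplus Y)\circ(V+u).\tag{5}$$

For a finite list $\vec s$ of types, let $D(\vec s)$ be the typed set with one element of type $t$ for each occurrence of $t$ in $\vec s$. Given a monad $R$ and a type $t$, the module $R^{\vec s}_t$ is defined by
$$R^{\vec s}_t(V):=R(V+D(\vec s))_t,\qquad \varsigma(f):=\sigma(f\oplus D(\vec s))_t .$$
The module laws follow from (1), (4) and the identity $\sigma(g\oplus X)\circ(f\oplus X)=(\sigma(g)\circ f)\oplus X$, which holds on the first summand by (3) and on the second by (1). For the empty list we write $R_t$.

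In [AZ11] this module is obtained by adding the variables of $\vec s$ one at a time and then taking the fibre at $t$. By the second identity of (4), the result is the same.

## 3 Signatures & Representations

### 3.1 Arities & Signatures

**Definition 3.1.** A *$T$-arity* is an expression
$$\alpha=(\vec s_1)t_1,\dots,(\vec s_n)t_n\to t_0,$$
where $n\ge 0$, the $t_i$ are types and the $\vec s_i$ are finite lists of types. A *$T$-signature* $S$ is a set-indexed family of $T$-arities.

We use the letter $\alpha$ both for an index of the family and for its arity. When $\alpha$ is understood, we write $D_i$ for $D(\vec s_i)$, the typed set of variables bound in the $i$-th argument.

**Example 3.2.** Let $T$ be the set of simple types. The signature of the simply-typed lambda calculus has two arities for each pair $s,t\in T$:
$$\mathrm{app}_{s,t}=()(s\Rightarrow t),\ ()s\to t,\qquad \mathrm{abs}_{s,t}=(s)t\to(s\Rightarrow t).$$

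### 3.2 Representations and their morphisms

**Definition 3.3.** A *representation* of $S$ is a monad $R$ on $[T,\mathrm{Set}]$ with a morphism of modules
$$\alpha^R:\prod_{i=1}^n R^{\vec s_i}_{t_i}\to R_{t_0}$$
for each $\alpha$ in $S$. Explicitly, for all $f:V\to R(W)$ and $x_i\in R(V+D_i)_{t_i}$,
$$\sigma(f)\bigl(\alpha^R_V(x_1,\dots,x_n)\bigr)=\alpha^R_W\bigl(\sigma(f\oplus D_1)(x_1),\dots,\sigma(f\oplus D_n)(x_n)\bigr).\tag{6}$$
A *morphism of representations* is a morphism of monads $\tau:R\to Q$ such that, for each $\alpha$,
$$\tau_V\bigl(\alpha^R_V(x_1,\dots,x_n)\bigr)=\alpha^Q_V\bigl(\tau_{V+D_1}(x_1),\dots,\tau_{V+D_n}(x_n)\bigr).\tag{7}$$
The resulting category is denoted by $\mathrm{Rep}(S)$.

In [AZ11], condition (7) is drawn as a square involving modules pulled back along $\tau$. Pulling back changes neither the underlying sets nor the underlying functions, so that square commutes exactly when (7) holds.

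**Theorem 3.4** ([Zsi10], [AZ11]). *For every set $T$ and every $T$-signature $S$, the category $\mathrm{Rep}(S)$ has an initial object $\Sigma(S)$. Its value at $V$ is the inductively defined typed set of terms of $S$ with free variables in $V$. Its unit is the inclusion of variables, and its operations are the term constructors.*

The next two sections prove this theorem, with $T$ and $S$ fixed.

## 4 Algebras & Constants

### 4.1 Algebras

For an endofunctor $A$ of $[T,\mathrm{Set}]$, let $HA$ be the endofunctor given by
$$HA(X)_t:=\coprod_{\substack{\alpha\text{ in }S\\ t_0=t}}\ \prod_{i=1}^{n}A(X+D_i)_{t_i}.$$
A natural transformation $h:A\to B$ induces $Hh:HA\to HB$ by acting on each factor, and this makes $H$ a functor. The following is the usual notion of a binding algebra with variables, cf. [FPT99].

**Definition 4.1.** An *algebra* is an endofunctor $A$ of $[T,\mathrm{Set}]$ with natural transformations $\eta^A:\mathrm{Id}\to A$ and $\mathrm{op}^A:HA\to A$. A *homomorphism* $h:A\to B$ is a natural transformation such that
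$$h\circ\eta^A=\eta^B\qquad\text{and}\qquad h\circ\mathrm{op}^A=\mathrm{op}^B\circ Hh.$$

To give $\mathrm{op}^A$ is to give, for each $\alpha$, operations $\alpha^A_X:\prod_i A(X+D_i)_{t_i}\to A(X)_{t_0}$ natural in $X$. The second condition on a homomorphism is then equation (7).

### 4.2 Variables as constants

For an endofunctor $A$ and a typed set $V$, put $A\langle V\rangle(X):=A(V+X)$. For a natural transformation $h$, put $h\langle V\rangle_X:=h_{V+X}$. The functor $H$ adds variables on the right, whereas $\langle V\rangle$ adds them on the left. Hence, naturally in $A$ and $V$,
$$H(A\langle V\rangle)=(HA)\langle V\rangle.\tag{8}$$

**Definition 4.2.** If $A$ is an algebra, we make $A\langle V\rangle$ into an algebra, called *$A$ with constants $V$*, by setting
$$\eta^{A\langle V\rangle}_X:=\eta^A_{V+X}\circ\mathrm{inr},\qquad \mathrm{op}^{A\langle V\rangle}_X:=\mathrm{op}^A_{V+X}.$$

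Three facts can be read off from this definition and the naturality of $\eta^A$ and $\mathrm{op}^A$:

- $A\langle 0\rangle=A$ and $A\langle V\rangle\langle X\rangle=A\langle V+X\rangle$ as algebras;
- if $h:A\to B$ is a homomorphism, so is $h\langle V\rangle:A\langle V\rangle\to B\langle V\rangle$;
- for $u:V\to W$, the maps $A(u+X)$ form a homomorphism $A\langle u\rangle:A\langle V\rangle\to A\langle W\rangle$.

The *restriction* of a homomorphism $h:A\langle V\rangle\to B$ to the constants is the map
$$|h|:=h_0\circ\eta^A_V\ :\ V\to B(0).$$
For every $X$ we have
$$h_X\circ\eta^A_{V+X}=[\,B(!_X)\circ|h|,\ \eta^B_X\,].\tag{9}$$
On the summand $X$, this says that $h$ preserves $\eta$. On the summand $V$, it follows from $\eta^A_{V+X}\circ\mathrm{inl}=A\langle V\rangle(!_X)\circ\eta^A_V$ and the naturality of $h$ along $!_X$.

### 4.3 Representations as algebras

**Lemma 4.3.** *Every representation $R$ is an algebra, with the functor and unit of its monad and the operations $\alpha^R$. Every morphism of representations is a homomorphism. Moreover, for each $f:V\to R(W)$, the maps*
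$$\tilde f_X:=\sigma(f\oplus X):R(V+X)\to R(W+X)$$
*form a homomorphism $\tilde f:R\langle V\rangle\to R\langle W\rangle$ with $\tilde f_0=\sigma(f)$.*

*Proof.* By the third identity of (4), equation (6) for maps of the form $\eta\circ v$ says that $\alpha^R$ is natural. A morphism of representations is natural, preserves $\eta$ and satisfies (7), so it is a homomorphism.

The family $\tilde f$ is natural: apply $\sigma$ to both sides of (5) and use (3). It preserves $\eta$, since
$$\sigma(f\oplus X)\circ\eta_{V+X}\circ\mathrm{inr}=(f\oplus X)\circ\mathrm{inr}=\eta_{W+X}\circ\mathrm{inr}.$$
It preserves the operations by (6) applied to $f\oplus X$, since $(f\oplus X)\oplus D_i=f\oplus(X+D_i)$. Finally, $f\oplus 0=f$. ∎

## 5 The Initial Object

We first build the algebra $L$ of terms and show that $L\langle V\rangle$ is free on $V$. From this we derive in turn the monad structure, the representation structure, and the existence and uniqueness of the initial morphism.

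### 5.1 The Algebra of Terms

The terms are built by height, following the usual construction of an initial algebra [Adá74]. Define endofunctors
$$L^{(0)}:=0,\qquad L^{(k+1)}:=\mathrm{Id}+HL^{(k)}.$$
Since $H$ preserves inclusions of subfunctors, each $L^{(k)}$ is a subfunctor of $L^{(k+1)}$. Let $L$ be their union. Every arity has finitely many arguments, so $HL=\bigcup_k HL^{(k)}$, and therefore
$$L=\mathrm{Id}+HL.$$
The two injections $\eta$ and $\mathrm{op}$ make $L$ an algebra.

An element of $L(V)$ is thus, in exactly one way, either a variable $\eta_V(v)$ or an expression $\alpha^L_V(x_1,\dots,x_n)$ whose arguments $x_i\in L(V+D_i)_{t_i}$ have smaller height. So $L$ is the inductive family of terms, called `STS` in [AZ11]. Its action on maps is renaming.

**Lemma 5.1 (Freeness).** *For every typed set $V$, every algebra $B$ and every map $f:V\to B(0)$, there is exactly one homomorphism $\hat f:L\langle V\rangle\to B$ with $|\hat f|=f$.*

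*Proof.* By (8) we have decompositions, compatible with the inclusions,
$$L\langle V\rangle(X)=V+X+H(L\langle V\rangle)(X),\qquad L^{(k+1)}\langle V\rangle(X)=V+X+H(L^{(k)}\langle V\rangle)(X).$$
A natural transformation $h:L\langle V\rangle\to B$ is a homomorphism with $|h|=f$ if and only if, for all $X$,
$$h_X=[\,B(!_X)\circ f,\ \ \eta^B_X,\ \ \mathrm{op}^B_X\circ(Hh)_X\,].\tag{10}$$
Indeed, the last two components say that $h$ is a homomorphism. The first follows from $|h|=f$ by (9), and at $X=0$ it gives back $|h|=f$.

We solve (10) stage by stage. Let $h^{(0)}:L^{(0)}\langle V\rangle\to B$ be the empty transformation, and define $h^{(k+1)}:L^{(k+1)}\langle V\rangle\to B$ by the right-hand side of (10), with $h^{(k)}$ in place of $h$. All three components are natural in $X$, the first because $u\circ{!_X}={!_Y}$ for every $u:X\to Y$. So each $h^{(k)}$ is a natural transformation.

Trivially $h^{(1)}$ extends $h^{(0)}$. If $h^{(k+1)}$ extends $h^{(k)}$, then $Hh^{(k+1)}$ extends $Hh^{(k)}$, and so $h^{(k+2)}$ extends $h^{(k+1)}$. The union of the $h^{(k)}$ is therefore a natural transformation, and it satisfies (10).

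Finally, a solution of (10) that agrees with $h^{(k)}$ on $L^{(k)}\langle V\rangle$ agrees with $h^{(k+1)}$ on $L^{(k+1)}\langle V\rangle$. Hence there is no other solution. ∎

In particular, **two homomorphisms $L\langle V\rangle\to B$ with the same restriction are equal.** The rest of the proof consists in applying this principle.

### 5.2 Monad Structure on Terms

A map $f:V\to L(W)=L\langle W\rangle(0)$ extends to a homomorphism $\hat f:L\langle V\rangle\to L\langle W\rangle$. We define
$$\sigma(f):=\hat f_0\ :\ L(V)\to L(W).$$
The first law of (1) is the equation $|\hat f|=f$. For $g:W\to L(U)$ and $u:V\to W$ we have
$$|\mathrm{id}_{L\langle V\rangle}|=\eta_V,\qquad |\hat g\circ\hat f|=\sigma(g)\circ f,\qquad |L\langle u\rangle|=\eta_W\circ u.$$
By Lemma 5.1, each of these three homomorphisms is the extension of its restriction. Taking components at $0$ gives
$$\mathrm{id}=\sigma(\eta_V),\qquad \sigma(g)\circ\sigma(f)=\sigma(\sigma(g)\circ f),\qquad L(u)=\sigma(\eta_W\circ u).\tag{11}$$
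So $L$ is a monad. By the last equation, the functor of this monad is the functor of Section 5.1. In particular, the shift $f\oplus X$ means the same for both.

### 5.3 A Representation in the Terms

Let $f:V\to L(W)$ and let $X$ be a typed set. The homomorphism
$$\hat f\langle X\rangle:L\langle V+X\rangle\to L\langle W+X\rangle$$
has component $\hat f_X$ at $0$. By (9) with $B=L\langle W\rangle$, its restriction to the constants $V+X$ is
$$\hat f_X\circ\eta_{V+X}=[\,L(\mathrm{inl})\circ f,\ \eta_{W+X}\circ\mathrm{inr}\,]=f\oplus X.$$
It is therefore the extension of $f\oplus X$, and so
$$\hat f_X=\sigma(f\oplus X).\tag{12}$$
Since $\hat f$ preserves the operations at $0$,
$$\hat f_0\bigl(\alpha^L_V(x_1,\dots,x_n)\bigr)=\alpha^L_W\bigl(\hat f_{D_1}(x_1),\dots,\hat f_{D_n}(x_n)\bigr).$$
By (12), this is equation (6). The constructors are thus morphisms of modules, and they make the monad $L$ into a representation $\Sigma(S)$. By (11), its underlying algebra is the algebra $L$ of Section 5.1.

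**Remark 5.2.** The equations $\sigma(f)\circ\eta=f$ and (6) are the recursive clauses for capture-avoiding substitution. Hence $\sigma$ is the substitution defined in [AZ11].

### 5.4 Weak Initiality

Let $R$ be a representation, regarded as an algebra by Lemma 4.3. There is only one map $0\to R(0)$, so Lemma 5.1 with $V=0$ gives a unique homomorphism
$$\iota:L\to R.$$
It preserves $\eta$ and satisfies (7). It remains to show that it commutes with substitution.

Let $f:V\to L(W)$ and put $g:=\iota_W\circ f:V\to R(W)$. Lemma 4.3 supplies the lower side of a square of homomorphisms
$$\begin{array}{ccc}
L\langle V\rangle & \xrightarrow{\quad\hat f\quad} & L\langle W\rangle\\[2pt]
{\scriptstyle\iota\langle V\rangle}\big\downarrow & & \big\downarrow{\scriptstyle\iota\langle W\rangle}\\[2pt]
R\langle V\rangle & \xrightarrow{\quad\tilde g\quad} & R\langle W\rangle .
\end{array}$$
The two composites have the same restriction:
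$$|\iota\langle W\rangle\circ\hat f|=\iota_W\circ f=g,\qquad |\tilde g\circ\iota\langle V\rangle|=\sigma^R(g)\circ\iota_V\circ\eta^L_V=\sigma^R(g)\circ\eta^R_V=g.$$
So the square commutes. Its component at $0$ reads
$$\iota_W\circ\sigma^L(f)=\sigma^R(\iota_W\circ f)\circ\iota_V,$$
which is the second equation of (2). Hence $\iota$ is a morphism of representations $\Sigma(S)\to R$.

### 5.5 Uniqueness & Initiality

By Lemma 4.3, any morphism of representations $\Sigma(S)\to R$ is a homomorphism $L\to R$, and $\iota$ is the only such homomorphism. So $\Sigma(S)$ is initial in $\mathrm{Rep}(S)$, and Theorem 3.4 is proved. ∎

## 6 Conclusions & Future Work

Lemma 5.1 says that $V\mapsto L\langle V\rangle$ is left adjoint to the functor $A\mapsto A(0)$, which sends an algebra to its closed elements. The monad of terms is the monad of this adjunction, just as the monad of first-order terms comes from the adjunction between sets and algebras. Binding causes no further difficulty because of (8): adding constants on one side of a context commutes with adding bound variables on the other.

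Unlike the proof in [AZ11], ours has not been checked by machine. A formalization in intensional type theory would have to make the bijections of Convention 2.1 explicit, and we make no claim about its length.
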